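# Stochastic Smoothing under Subgradient Noise: A Geometric-Mean Limit on Exploiting Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic smoothing minimizes a $G$-Lipschitz max-structured loss over a ball of radius $D$ at the rate $GD/t+\hat\sigma D/\sqrt t$, where $\hat\sigma^2$ is the variance of the *smoothed* gradients. We ask whether $\hat\sigma$ can be replaced by the noise level $\sigma$ of the original subgradients. It cannot, by any randomized method that queries smoothed gradients, even with unlimited reuse of samples. For all $0<\sigma\le G$, the minimax error of $t$ calls, at most $k$ of them per sample, is
$$\frac{GD}{\sqrt{kt}}+D\sqrt{\frac{G\sigma}{t}}$$
up to logarithmic factors. Under $\mu$-strong convexity it is $G^2/(\mu kt)+G\sigma/(\mu t)$, again up to logarithms. For small noise the geometric-mean bound holds without logarithms, even if the method may move the prox-center.

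## 1 Introduction

Many nonsmooth losses are maxima of linear functions. Nesterov (2005b) used this structure to replace the $1/\sqrt t$ rate of the subgradient method by $1/t$. Ouyang and Gray (2012) carried the idea to stochastic optimization. Their algorithm ANSGD smooths each sampled loss and takes one accelerated step on it. With its constants balanced, its error is
$$O\big(GD/t+\hat\sigma D/\sqrt t\big).\tag{1}$$
They conclude that nonsmoothness does not affect the leading term, in contrast to the bound $O((G+\sigma)D/\sqrt t)$ of AC-SA (Lan, 2012). For strongly convex problems they propose to pursue a $1/t^2$ nonsmooth term through the excessive gap technique (Nesterov, 2005a).

These two bounds use different variances. The quantity $\sigma$ belongs to the loss, while $\hat\sigma$ also depends on how the loss is written as a maximum. Stochastic smoothing has been developed further (Jalilzadeh et al., 2018; Boţ and Böhm, 2019; Wang and Zhang, 2023), but we know of no general version of (1) in terms of $\sigma$. Additive rates are known when the expectation is inside the maximum (Chen et al., 2014), which is a different problem.

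Known lower bounds leave room for such a version. They give $GD/t$ without noise (Ouyang and Xu, 2021) and $\sigma D/\sqrt t$ for statistical reasons (Nemirovski and Yudin, 1983). The finite-sum instances of Woodworth and Srebro (2016) have subgradient noise comparable to their Lipschitz constant. The obstruction to acceleration found by Devolder et al. (2014) uses adversarial errors.

In this paper we show that the optimal rate is not additive. At $\sigma=G/\sqrt t$, the deterministic and statistical lower bounds are both of order $1/t$, but the minimax rate is $t^{-3/4}$ up to logarithms. With one call per sample, as in ANSGD, it is $t^{-1/2}$ up to logarithms, however small $\sigma>0$ is. None of this contradicts (1). It shows that no algorithm can close the gap between $\hat\sigma$ and $\sigma$.

### 1.1 A Different "Noise Level"

All norms are Euclidean. Let $\mathcal U$ be compact and convex, and let $Q$ be continuous and convex. For $x\in\mathbb R^d$ and $\gamma>0$, put
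$$f(x,\xi)=\max_{u\in\mathcal U}\big[\langle A_\xi x,u\rangle-Q(u)\big],\qquad
\hat f(x,\xi,\gamma)=\max_{u\in\mathcal U}\Big[\langle A_\xi x,u\rangle-Q(u)-\frac\gamma2\|u\|^2\Big].\tag{2}$$
This is the prox-function used in the examples of Ouyang and Gray. The gradient of $\hat f$ is $A_\xi^\top u$ at the maximizer $u$, and it is $\|A_\xi\|^2/\gamma$-Lipschitz (Nesterov, 2005b, Theorem 1).

Both functions in (2) have Lipschitz constant at most $G_\xi:=\|A_\xi\|\max_{\mathcal U}\|u\|$. We assume that, for a measurable choice of subgradients $f'$,
$$\mathbb E G_\xi^2\le G^2,\qquad \mathbb E\|f'(x,\xi)-\mathbb E f'(x,\xi)\|^2\le\sigma^2\quad\text{for all }x.\tag{3}$$

The objective is $\Phi=F+g$ with $F=\mathbb E f(\cdot,\xi)$. When $\mu>0$ we take $g=\frac\mu2\|x\|^2$. When $\mu=0$, $g$ is the indicator of the ball $\|x\|\le D$.

A *method* knows $\mathcal U,Q,g,G,\sigma$. It has access to i.i.d. samples $\xi_1,\xi_2,\dots$ and to the numbers $\|A_{\xi_i}\|$. A *call* names a sample, any $x\in\mathbb R^d$ and any $\gamma\ge0$.

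- If $\gamma>0$, the call returns the value and gradient of $\hat f$, and the maximizer $u$.
- If $\gamma=0$, it returns $f$ and $f'$.

Methods may be adaptive and randomized, and they may return to old samples. Let $\mathcal E(t,k)$ be the minimax value of $\mathbb E\Phi(\hat x)-\min\Phi$, over instances of all dimensions, for methods that make $t$ calls with at most $k$ on any one sample. Taking $k=t$ removes the restriction on reuse.

Section 2 presents the hard instance and a matching algorithm. Section 3 gives the rates, and Section 4 gives two examples. All proofs are in the appendix. The letters $c,C$ without subscripts denote positive absolute constants.

## 2 Approach

### 2.1 Hiding Structure from the Smoothed Oracle

A hard instance must resist three attacks:

1. A method can optimize a single sample at the rate $1/t$. So each sample needs false descent directions of its own.
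2. It can identify those directions by comparing subgradients of different samples at one point. So fresh false directions are needed at every stage.
3. It can average information over many samples. So each sample must take many calls to read.

The construction below handles all three on a binary tree. Its leaves are max-functions in the style of Nemirovski and Yudin, hidden by a random rotation as in Woodworth and Srebro (2016). Its norm terms play a role like the wall of Bubeck et al. (2019). Noise organized on dyadic scales appears, for another purpose, in Dekel et al. (2014).

**Parameters.** Fix integers $m\ge H\ge1$ and $K\ge1$, and a number $s\in\{0,m^{-1/2}\}$. The sample $\xi$ is uniform on $\{1,\dots,K\}$. Take a complete binary tree of height $H$, with leaves at height $0$, and set
$$T=2^Hm,\qquad \rho=\frac1{4H},\qquad a_v=\frac{\rho}{\sqrt{2^{\mathrm{height}(v)}m}}.$$
List the nodes *in order*: left subtree, node, right subtree. Every leaf $v$ except the last is followed by an internal node $v^+$, and $v$ is the last leaf of the left subtree of $v^+$.

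**Frames.** Each node $v$ has an isometry $V_v:\mathbb R^{d_0}\to\mathbb R^d$. Their ranges are mutually orthogonal, and we write $x_v=V_v^\top x$. The range of $V_v$ contains an orthonormal *frame*:

- At a leaf, it consists of $e_{v,1},\dots,e_{v,m}$.
- At an internal node, it consists of $\theta_v$ and the vectors $z_{v,\xi,l}$ for $\xi\le K$ and $l\le m+1$.

Put
$$q_{v,\xi,l}=a_v\theta_v+z_{v,\xi,l}\quad(l\le m),\qquad q_{v,\xi,m+1}=a_v\theta_v+s\,z_{v,\xi,m+1}.$$

**Pieces.** Each node inherits a function $b_v(x,\xi)$ from its ancestors:
$$b_{\rm root}=0,\qquad b_{\mathrm{left}(v)}=b_v+2\rho a_v\|x_v\|,\qquad b_{\mathrm{right}(v)}=b_v+s\langle z_{v,\xi,m+1},x\rangle .$$
The *pieces* $\pi=(v,l)$ are listed in Table 1.

**Table 1: The pieces.**

| Name | Index | $p_{v,l}(x,\xi)$ |
|---|---|---|
| step | leaf $v$, $l\le m$ | $b_v+\langle e_{v,l},x\rangle$ |
| key | leaf $v$ other than the last, $l=m+1$ | $b_v+a_{v^+}\big(\langle\theta_{v^+},x\rangle-\rho\lVert x_{v^+}\rVert\big)$ |
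| screen | internal $v$, $l\le m$ | $b_v+\langle q_{v,\xi,l},x\rangle+\rho a_v\lVert x_v\rVert$ |
| guard | internal $v$, $l=m+1$ | $b_v+\langle q_{v,\xi,m+1},x\rangle+\rho a_v\lVert x_v\rVert$ |

A guard conceals its right subtree until $\theta_v$ is learned. The screens make each sample cost $m$ calls before its guard is seen. The key lies just above the screens at any fixed point, for most samples. Therefore the large noise of the screens hardly enters (3).

**The loss.** Order the pieces by node and then by $l$. Let $P$ be their number, and give them the offsets $o_\pi=P,P-1,\dots,1$ in this order. Set $B=\sqrt{17H^3T}$ and $\kappa=1/(6PB)$. For $\lambda$ in the probability simplex $\Delta$ on the pieces, let
$$o(\lambda)=\sum_\pi\lambda_\pi o_\pi-\tfrac14\|\lambda\|^2\in[\tfrac34,P].$$
Define
$$f(x,\xi)=\max_{\lambda\in\Delta}\Big[\sum_\pi\lambda_\pi p_\pi(x,\xi)+\kappa\,o(\lambda)\|x\|\Big].\tag{4}$$

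**The representation.** Let $C_\xi x$ list all the numbers $\langle e_{v,l},x\rangle$, $\langle\theta_v,x\rangle$, $\langle z_{v,\xi,l},x\rangle$ and all the vectors $x_v$. Then $p_\pi(x,\xi)=\tilde p_\pi(C_\xi x)$, where $\tilde p_\pi$ depends on neither $\xi$ nor the frames. Each $\tilde p_\pi$ is sublinear. For a key, this is because the net coefficient of $\|x_{v^+}\|$ is $+\rho a_{v^+}$.

The *rank* of $(v,l)$ is $l$ plus $m+1$ times the number of right turns from the root to $v$. It is at most $\Lambda:=(m+1)(H+1)$. Put $c_\pi=3(\Lambda+\mathrm{rank}(\pi))/\sqrt\Lambda$, and define
$$A_\xi x=(C_\xi x,\,x,\,0),\qquad
h(y,y',y'')=\max_{\lambda\in\Delta}\Big[\sum_\pi\lambda_\pi\big(\tilde p_\pi(y)+c_\pi y''\big)+\kappa\,o(\lambda)\|y'\|\Big].\tag{5}$$
The function $h$ is finite and sublinear, so it is the support function of a compact convex set $\mathcal U$. Thus (4) has the form (2) with $Q=0$, and $\mathcal U$ carries no information about the frames.

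**Lemma 1.** *The instance has the following properties.*

*(a) $\|A_\xi\|^2=3$ and $G_\xi\le23\sqrt{mH}$ for every $\xi$.*

*(b) The variance bound in (3) holds with $\sigma=s\sqrt H+9P/(\kappa\sqrt K)$.*

*(c) $F$ is positively homogeneous, and $F(x)\le-1/(3B)$ for some unit vector $x$.*

Say that $\pi'$ *covers* $\pi$ at $(x,\xi)$ if $\pi'$ precedes $\pi$, has smaller rank, and satisfies
$$p_{\pi'}(x,\xi)\ge p_\pi(x,\xi)-\tfrac\kappa2\|x\|.$$

**Lemma 2.** *Suppose that every piece outside a set $S$ is covered at $(x,\xi)$ by a piece in $S$. Then restricting $\lambda$ to $S$ does not change the answer to a call at $(x,\xi)$. This holds for every $\gamma>0$, and also for $\gamma=0$ if $x\ne0$.*

### 2.2 Stochastic Minorant Averaging (SMA)

The matching algorithm spends several calls on each sample and keeps only an affine lower bound on its loss.

**Lemma 3.** *Let $\psi$ be proper, closed and $\nu$-strongly convex. There is a procedure $\mathrm{Minorant}(\psi,j)$ that makes $j$ calls to one fresh sample and returns an affine function $\ell\le f(\cdot,\xi)$ with*
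$$\mathbb E\min(\ell+\psi)\ge\min(F+\psi)-\frac{\beta_j}{\nu},\qquad \beta_j:=\frac{\sigma^2}2+\frac{110G^2}{j^2}.$$
*Moreover,*
$$\mathbb E\|\arg\min(\ell+\psi)-\arg\min(F+\psi)\|^2\le2\beta_j/\nu^2.$$

> **Algorithm 1: Stochastic Minorant Averaging (SMA)**
>
> INPUT: $j=2^J$, $n$, $\nu_0\ge0$ and weights $w_i>0$. Put $W_i=\sum_{l\le i}w_l$, $\nu_i=(\nu_0+\mu W_i)/w_i$ and $\eta=W_n^{-1}\sum_{i\le n}w_i/\nu_i$.
>
> 0. Set $N_0=\frac{\nu_0}2\|\cdot\|^2$.
> 1. For $i=1,\dots,n$: set $\psi_i=g+N_{i-1}/w_i$, then $N_i=w_i[\psi_i+\mathrm{Minorant}(\psi_i,j)]$, then $x_i=\arg\min N_i$.
> 2. Set $y_0=W_n^{-1}\sum_iw_ix_i$. Write $\chi_i=g+\frac{8^i}{2\eta}\|\cdot-y_i\|^2$.
> 3. For $i=0,\dots,J$: set $y_{i+1}=\arg\min[\chi_i+\mathrm{Minorant}(\chi_i,j/2^i)]$.
>
> OUTPUT: $\hat x=\arg\min\chi_{J+1}$.

Every minimization here is of an isotropic quadratic, over $\mathbb R^d$ or a ball. Line 1 is related to inexact stochastic proximal methods (Wang et al., 2017). Line 3 is a localization in the manner of Foster et al. (2019) and Feldman et al. (2020).

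## 3 Complexity Analysis

The main lemma says that fewer than $T$ calls do not suffice to improve on the origin.

**Lemma 4.** *Let $t<T$. Suppose that either $s=m^{-1/2}$, or $s=0$ and $k\le m$. Choose $K$, then $d_0$, then $d$ sufficiently large, and draw the isometries and frames uniformly at random. Then the output of any method satisfies $F(\hat x)\ge0$ with probability at least $1/2$.*

For the next two theorems, let $1\le k\le t$ and $0<\sigma\le G$, and put
$$r=\min\{k,\ G/\sigma\}.$$

### 3.1 Minimax Rates when $\mu=0$

**Theorem 5.**
$$\frac{c}{\ln^{5/2}(2t)}\cdot\frac{GD}{\sqrt{rt}}\ \le\ \mathcal E(t,k)\ \le\ C\,\frac{GD}{\sqrt{rt}}.$$

For $k=1$, no method gains more than a polylogarithmic factor over SGD on this class.

For $k=t$ the rate is $GD/t+D\sqrt{G\sigma/t}$. Up to logarithms, the $1/t$ rate therefore survives only while $\sigma\lesssim G/t$, whereas the form of (1) suggests $\sigma\lesssim G/\sqrt t$. When $\sigma\ge G/t$, about $G/\sigma$ calls per sample are needed to reach the best rate, and more do not help.

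### 3.2 Minimax Rates for Strongly Convex Minimizations

**Theorem 6.**
$$\frac{c}{\ln^{5}(2t)}\cdot\frac{G^2}{\mu rt}\ \le\ \mathcal E(t,k)\ \le\ C\,\frac{G^2}{\mu rt}.$$

With unlimited reuse, SMA has error $O\big(G^2/(\mu t^2)+G\sigma/(\mu t)\big)$. So the $1/t^2$ nonsmooth term is attainable, but the term beside it cannot be $\sigma^2/(\mu t)$.

### 3.3 Moving the Prox-Center

In (5), the last dual coordinate affects the smoothing but not the loss. A primal-dual method might hope to cancel it by recentering the prox-function. We therefore consider a stronger oracle.

A *recentered call* replaces $\frac\gamma2\|u\|^2$ in (2) by $\frac\gamma2\|u-\bar u\|^2$. Here $\bar u$ may be any linear combination of the maximizers previously returned for the same sample.

**Theorem 7.** *Let $G/t\le\sigma\le Gt^{-2/3}$. Consider methods that make $t$ ordinary or recentered calls, with unlimited reuse. Suppose their query points and output lie in a ball whose radius is arbitrary but independent of $d$. Their minimax error is at least $cD\sqrt{G\sigma/t}$ when $\mu=0$, and at least $cG\sigma/(\mu t)$ when $\mu>0$.*

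These bounds match the upper bounds above up to constants. The proof uses a second construction, whose noise is bounded almost surely.

## 4 Examples

### 4.1 A Redundant Maximum

Let $\xi=\pm1$ with equal probability. Let $\mathcal U$ be the simplex in $\mathbb R^3$, and take $Q=0$ and $A_\xi x=(x,-x,\xi x)$ for $x\in\mathbb R$. Then $f(x,\xi)=|x|$, so $\sigma=0$.

At $x=0$ the smoothed maximizer is uniform, and the smoothed gradient is $\xi/3$ for every $\gamma>0$. Smoothing can thus create noise of the order of the Lipschitz constant.

### 4.2 Hinge and Absolute Losses

For these losses $u$ is a scalar, and the obstruction disappears. Choosing $\gamma=\eta\|A_\xi\|^2$ turns $\hat f$ into the Moreau envelope of the loss, which does not depend on the representation. Moreau smoothing of samples is used, for example, by Woodworth et al. (2018).

**Proposition 8.** *If $\mathcal U\subset\mathbb R$ and $\mu=0$, then one call per sample suffices for error $O(GD/t+\sigma D/\sqrt t)$.*

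The proof applies whenever gradients of the samples' Moreau envelopes are available. Moreau smoothing and general Nesterov smoothing both give the rate $1/t$ without noise. Theorem 5 separates them polynomially in the presence of noise.

## 5 Conclusions and Future Work

We have determined, up to logarithms, the oracle complexity of stochastic smoothing in terms of the noise of the loss itself. With unlimited reuse, the coefficient of $D/\sqrt t$ is the geometric mean of $G$ and $\sigma$.

We do not know whether the logarithms in Theorems 5 and 6 are necessary, or what the rate is for recentered calls when $\sigma>Gt^{-2/3}$. Our lower bounds are high-dimensional oracle bounds. They do not apply to methods that read the whole matrix $A_\xi$.

## Appendix A. Proof of Lemma 1

**(a)** We have $\|C_\xi x\|^2\le2\|x\|^2$, with equality at $x=e_{v,1}$. Hence $\|A_\xi\|^2=3$.

The linear part of $\tilde p_\pi$ has squared norm at most $1+\frac1{16}+s^2H\le\frac{33}{16}$. Its norm terms have coefficients summing to at most $2\rho^2H\le\frac18$. So $\tilde p_\pi$ is $2$-Lipschitz, and likewise $p_\pi(\cdot,\xi)$.

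Testing (5) on one argument at a time shows that every $(u,u',u'')\in\mathcal U$ satisfies
$$\|u\|\le2,\qquad\|u'\|\le\kappa P\le1,\qquad3\sqrt\Lambda\le u''\le6\sqrt\Lambda.\tag{6}$$
Since $\Lambda\le4mH$, we get $G_\xi^2\le3\cdot41\Lambda\le23^2mH$.

**(b)** Let $x\ne0$. The maximizer $\lambda$ in (4) is unique. It is the projection onto $\Delta$ of the vector with entries
$$2p_\pi/(\kappa\|x\|)+2o_\pi.$$
Take
$$f'(x,\xi)=\sum_\pi\lambda_\pi p'_\pi+\kappa\,o(\lambda)\,x/\|x\|,$$
using the subgradient $0$ for any norm term that vanishes at $x$.

Define $\bar p_\pi,\bar\lambda,\bar f'$ in the same way after deleting all $z$ terms. They do not depend on $\xi$. The key at a leaf $v$ has the same $\bar p$ as the screens and guard of $v^+$, and its offset is larger by at least $1$. Projection onto $\Delta$ gives zero weight to an entry that lies at least $1$ below another. So $\bar\lambda$ is supported on steps and keys, for which $\|p'_\pi-\bar p'_\pi\|\le s\sqrt H$.

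Also $\|p'_\pi\|\le2$, and $\kappa\,o(\cdot)$ is $1$-Lipschitz for $\|\cdot\|_1$. Therefore
$$\|f'-\bar f'\|\le s\sqrt H+3\|\lambda-\bar\lambda\|_1\le s\sqrt H+\frac{6\sqrt P}{\kappa\|x\|}\Big(\sum_\pi(p_\pi-\bar p_\pi)^2\Big)^{1/2}.$$

For fixed $\pi$ we have $p_\pi-\bar p_\pi=\langle\zeta_\xi,x\rangle$, where the $K$ vectors $\zeta_\xi$ are orthogonal and $\|\zeta_\xi\|^2\le2$. Bessel's inequality gives $\mathbb E(p_\pi-\bar p_\pi)^2\le2\|x\|^2/K$. Thus
$$(\mathbb E\|f'-\bar f'\|^2)^{1/2}\le s\sqrt H+9P/(\kappa\sqrt K),$$
which bounds the standard deviation.

At $x=0$, let $f'(0,\xi)$ be the value of $f'(\cdot,\xi)$ at the first standard basis vector. By homogeneity this is a subgradient at $0$.

**(c)** Homogeneity is clear from (4). Let
$$x^\circ=-\sum_{v\text{ leaf}}\sum_{l\le m}e_{v,l}-\sum_{v\text{ internal}}\theta_v/a_v.$$
Each internal level contributes $T/\rho^2$ to $\|x^\circ\|^2$. So $\|x^\circ\|^2=T(1+16H^3)\le B^2$.

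At $x^\circ$ the linear part of every piece equals $-1$, and its norm terms sum to at most $2\rho H=\frac12$. Hence $F(x^\circ)\le-\frac12+\kappa PB=-\frac13$. Normalizing $x^\circ$ proves the claim. ∎

## Appendix B. Proof of Lemma 2

Let $h^S$ be the function in (5) with $\lambda$ restricted to $S$. It is the support function of a set $\mathcal U^S\subseteq\mathcal U$. For $\gamma>0$, let $\mathbf u=(u,u',u'')$ be the smoothed maximizer over $\mathcal U^S$, and put
$$\mathbf y=(y,y',y'')=A_\xi x-\gamma\mathbf u.$$
Optimality of $\mathbf u$ over $\mathcal U^S$ means $\langle\mathbf y,\mathbf u\rangle=h^S(\mathbf y)$. It suffices to show $h(\mathbf y)=h^S(\mathbf y)$, since this gives the optimality condition over $\mathcal U$.

Suppose $\pi'$ covers $\pi$, and move all the weight of $\pi$ to $\pi'$. The bracket in (5) changes by $\lambda_\pi$ times
$$\big[\tilde p_{\pi'}(y)-\tilde p_\pi(y)\big]+\gamma u''(c_\pi-c_{\pi'})+\kappa\big(o_{\pi'}-o_\pi-\tfrac12\lambda_{\pi'}\big)\|y'\|.$$
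By (6) and the definition of covering, the three terms are at least
$$-\tfrac\kappa2\|x\|-8\gamma,\qquad 9\gamma,\qquad \tfrac\kappa2(\|x\|-\gamma).$$
Their sum is nonnegative. So all weight can be moved into $S$ without loss.

For $\gamma=0$ and $x\neq0$, the same exchange shows that the unique maximizer in (4) is supported on $S$. ∎

## Appendix C. Proof of Lemma 3

We first bound the effect of the noise:
$$\mathbb E\min\big(f(\cdot,\xi)+\psi\big)\ge\min(F+\psi)-\frac{\sigma^2}{2\nu}.\tag{7}$$
Averaging $f(\cdot,\xi)$ over a ball of radius $\epsilon$ makes it differentiable and changes it by at most $\epsilon G_\xi$. It preserves the variance bound by Jensen's inequality. So we may assume differentiability and let $\epsilon\to0$.

Let $p=\arg\min(F+\psi)$ and $\delta_\xi=\nabla f(p,\xi)-\nabla F(p)$. Since $-\nabla F(p)\in\partial\psi(p)$,
$$f(x,\xi)+\psi(x)\ge f(p,\xi)+\psi(p)+\langle\delta_\xi,x-p\rangle+\tfrac\nu2\|x-p\|^2.$$
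Minimizing over $x$ and taking expectations gives (7).

**The procedure.** We use accelerated dual averaging with decreasing smoothing. Its $1/j^2$ rate is of a known type (Nesterov, 2005a; Allen-Zhu and Hazan, 2016). We give the proof because we need the minorant.

The case $A_\xi=0$ is trivial. Otherwise put
$$\alpha_i=i^3-(i-1)^3\le3i^2,\qquad \gamma_i=\frac{72\|A_\xi\|^2}{\nu i^2},\qquad \hat f_i=\hat f(\cdot,\xi,\gamma_i).$$
Start from $x_0=z_0=\arg\min\psi$. For $i=1,\dots,j$:

1. Let $y_i=i^{-3}[(i-1)^3x_{i-1}+\alpha_iz_{i-1}]$, and let $\ell_i$ be the linearization of $\hat f_i$ at $y_i$.
2. Let $z_i$ minimize $M_i=\sum_{l\le i}\alpha_l(\ell_l+\psi)$.
3. Let $x_i=i^{-3}[(i-1)^3x_{i-1}+\alpha_iz_i]$.

Return $\ell=j^{-3}\sum_i\alpha_i\ell_i$. It is a minorant because $\ell_i\le\hat f_i\le f(\cdot,\xi)$.

**Analysis.** Put $E_i=i^3(\hat f_i+\psi)(x_i)-\min M_i$ and $D_{\mathcal U}=\frac12\max_{\mathcal U}\|u\|^2$. Since $\|z_1-z_0\|\le G_\xi/\nu$, we have $E_1\le2G_\xi^2/\nu$.

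For $i\ge2$, strong convexity gives
$$\min M_i\ge\min M_{i-1}+\tfrac\nu2(i-1)^3\|z_i-z_{i-1}\|^2+\alpha_i(\ell_i+\psi)(z_i).$$
Also $\hat f_{i-1}\ge\ell_i-(\gamma_{i-1}-\gamma_i)D_{\mathcal U}$. With convexity of $\ell_i+\psi$, this yields
$$\min M_i\ge i^3(\ell_i+\psi)(x_i)+\tfrac{\nu i^3}{16}\|z_i-z_{i-1}\|^2-E_{i-1}-(i-1)^3(\gamma_{i-1}-\gamma_i)D_{\mathcal U}.$$
The function $\hat f_i$ is $\nu i^2/72$-smooth, and $\|x_i-y_i\|\le\frac3i\|z_i-z_{i-1}\|$. So the first two terms on the right sum to at least $i^3(\hat f_i+\psi)(x_i)$. Hence
$$E_i\le E_{i-1}+(i-1)^3(\gamma_{i-1}-\gamma_i)D_{\mathcal U}.$$
Summing, and using $f\le\hat f_j+\gamma_jD_{\mathcal U}$, we obtain
$$j^3\big[\min(f+\psi)-\min(\ell+\psi)\big]\le E_1+D_{\mathcal U}\sum_{i\le j}\alpha_i\gamma_i\le\frac{(2+108j)G_\xi^2}{\nu}.$$
Together with (7), this proves the first claim. For the second, take expectations in
$$\tfrac\nu2\|p-\arg\min(\ell+\psi)\|^2\le f(p,\xi)+\psi(p)-\min(\ell+\psi).\qquad∎$$

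## Appendix D. Proof of Lemma 4

We use a standard fact about rotations.

**Lemma 9.** *Let $O$ be a uniformly random isometry into $\mathbb R^n$. An observer learns $O$ on an increasing sequence of subspaces, each chosen from what is already known. Let $\mathcal K$ be the current subspace. If $x$ and $w\perp\mathcal K$ are determined by what is known, and $\|w\|\le1$, then the conditional expectation of $\langle Ow,x\rangle^2$ is at most $\|x\|^2/(n-\dim\mathcal K)$.*

*Proof.* By induction over the disclosures, $O$ is conditionally uniform among the isometries that agree with it on $\mathcal K$. So $Ow$ is uniform on a sphere of radius $\|w\|$ in $(O\mathcal K)^\perp$. ∎

Draw $(V_v)_v$ as one uniformly random isometry. Obtain the frame of $v$ by applying $V_vO_v$ to standard basis vectors, where the $O_v$ are independent uniform rotations of $\mathbb R^{d_0}$.

At most $t$ samples are used, and we may take them to be the first $t$. If $K\ge4t^2$, their values are distinct with probability at least $3/4$. Condition on such values and on the method's random seed. Treat the output as query number $t+1\le T$. A call with $x=0$ and $\gamma=0$ can be replaced by a call at the first standard basis vector.

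**Step 1: a disclosure schedule.** At query number $(i-1)m+l$, with $1\le l\le m$, call the $i$th leaf $v_*$ the *current leaf* and $(v_*,l)$ the *current step*. Every other node is of exactly one type:

- *open*, if it precedes $v_*$;
- *guarded*, if $v_*$ lies in its left subtree;
- *hidden*, if it lies in the right subtree of a guarded node.

Suppose the call is to sample $\xi$. For a guarded node $v$, let $l_v$ count the calls to this sample since $v$ became guarded, including the present call, capped at $m+1$. After receiving the query, disclose:

- $V_v$ for every node that is not hidden;
- the whole frame of every open node;
- the vector $e_{v_*,l}$;
- the vector $q_{v,\xi,l_v}$ for every guarded node $v$.

Let $S$ contain all pieces up to and including the current step. Add the pieces $(v,1),\dots,(v,l_v)$ of each guarded node. Answer the call with $\lambda$ restricted to $S$. The pieces in $S$ involve only disclosed vectors and isometries, so this answer is a function of disclosed data.

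We study this *restricted run* and show that it usually equals the true run.

**Step 2: a good event.** Let $\Pi_v$ project onto the span of the frame vectors and $q$ vectors of $v$ disclosed before the present query. Fix $\delta>0$. Apply Lemma 9 to $(V_v)_v$ and to each $O_v$, followed by Markov's inequality and a union bound. For large $d_0$ and then large $d$, with probability at least $3/4$ every query $x$ satisfies
$$\|x_v\|\le\delta\|x\|\quad\text{if $V_v$ was not disclosed before the query},\tag{8}$$
$$|\langle w-\Pi_vw,x\rangle|\le\delta\|x\|\quad\text{for every frame vector $w$ of every node $v$}.\tag{9}$$
Assume this event. Below, $\approx$ and $\lesssim$ allow additive errors of at most $CH\delta\|x\|$. Choose $\delta$ so that their total in any comparison is at most $\frac\kappa2\|x\|$.

**Step 3: guarded directions remain unknown.** A node $v$ is guarded for $2^{\mathrm{height}(v)-1}m$ calls. The vectors disclosed for it have the form $q_i=a_v\theta_v+\tau_iz_i$. Here the $z_i$ are distinct frame vectors, and $\tau_i=1$ for a screen and $\tau_i=s$ for a guard.

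If $s=0$ and $k\le m$, no guard is disclosed. If $s=m^{-1/2}$, each disclosed guard follows $m$ screens of the same sample. In both cases
$$\sum_i\tau_i^{-2}\le2^{\mathrm{height}(v)}m.$$
For $y=\sum_i\alpha_iq_i$, Cauchy–Schwarz gives
$$|\langle\theta_v,y\rangle|=a_v\Big|\sum_i\alpha_i\Big|\le a_v\Big(\sum_i\tau_i^{-2}\Big)^{1/2}\Big(\sum_i\alpha_i^2\tau_i^2\Big)^{1/2}\le\rho\|y\|.$$
So $\|\Pi_v\theta_v\|\le\rho$, and (9) yields
$$|\langle\theta_v,x\rangle|\lesssim\rho\|x_v\|\quad\text{for every guarded }v.\tag{10}$$

**Step 4: every piece outside $S$ is covered.** There are three cases. In each, the covering piece comes earlier and has smaller rank by construction, so only the values need checking.

*Later pieces of the current leaf.* By (9), the current step and all later steps of $v_*$ have value $\approx b_{v_*}$. If $v_*$ has a key, then $v_*^+$ is guarded, so the key is $\lesssim b_{v_*}$ by (10). The current step covers all these pieces.

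*Later pieces of a guarded node $v$.* These exist only if $l_v\le m$. In that case the vectors $z_{v,\xi,l'}$ with $l'\ge l_v$ are orthogonal to all vectors previously disclosed for $v$. By (9), the corresponding pieces have approximately equal values. So $(v,l_v)$ covers the later ones.

*Pieces in the right subtree of a guarded node $v$.* Whether or not $l_v=m+1$, the previous case and (10) give
$$p_{v,l_v}\approx p_{v,m+1}=b_{\mathrm{right}(v)}+a_v\big(\langle\theta_v,x\rangle+\rho\|x_v\|\big)\gtrsim b_{\mathrm{right}(v)}.$$
All nodes of this subtree are hidden. By (8), each of its pieces has value $\approx b_{\mathrm{right}(v)}$, except possibly the key of its last leaf. That key refers to a guarded ancestor of $v$, so it is $\lesssim b_{\mathrm{right}(v)}$ by (8) and (10). Hence $(v,l_v)$ covers the whole subtree.

By Lemma 2 and induction on the calls, the restricted and true runs coincide.

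**Step 5: the output.** Put all weight in (4) on the current step of query $t+1$, and average over a fresh $\xi$. The norm terms of $b_{v_*}$ are nonnegative. The mean of its linear part has norm at most $s\sqrt{H/K}\le K^{-1/2}$. Therefore
$$F(\hat x)\ge\big(\tfrac34\kappa-\delta-K^{-1/2}\big)\|\hat x\|\ge0$$
for $\delta\le\kappa/4$ and $K\ge4/\kappa^2$. The two events used have joint probability at least $1/2$. ∎

## Appendix E. Proofs of Theorems 5 and 6

**Lower bounds.** Let $L=\lceil\log_2(t+1)\rceil$ and $m=\max\{\lceil r\rceil,L\}$. Then $m\le t$ and $m\le2rL$. Let $H$ be the least integer with $2^Hm>t$. Then $1\le H\le L\le m$ and $t<T\le2t$.

Take $s=0$ if $r=k$, and $s=m^{-1/2}$ otherwise. Multiply $A_\xi$ by $G/(23\sqrt{mH})$. This only rescales the query points, so Lemma 4 still applies. By Lemma 1(a), the first condition in (3) holds.

As $K\to\infty$, the bound in Lemma 1(b) tends to $0$ in the first case and to $G/(23m)\le\sigma/23$ in the second. So the second condition in (3) holds for large $K$.

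By Lemma 1(c), some unit vector has $F\le-\varepsilon$, where
$$\varepsilon=\frac{G}{69\sqrt{17}\,H^2\sqrt{mT}}\ge\frac{G}{600\,L^{5/2}\sqrt{rt}}.$$
Homogeneity gives $\min\Phi\le-\varepsilon D$ when $\mu=0$, and $\min\Phi\le-\varepsilon^2/(2\mu)$ when $\mu>0$.

By Lemma 4, $\Phi(\hat x)\ge0$ with probability at least $1/2$. The error is always nonnegative. Its expectation, averaged over the rotations, is therefore at least $\varepsilon D/2$ or $\varepsilon^2/(4\mu)$, respectively. Some fixed choice of rotations has at least this expected error.

**Upper bounds.** For $t<4$, output $0$. Its error is at most $GD$ or $G^2/(2\mu)$, which suffices.

For $t\ge4$, let $j=2^J$ be the largest power of two not exceeding $\min\{r,t/4\}$, and let $n=\lfloor t/(2j)\rfloor$. SMA makes at most $nj+2j\le t$ calls, with at most $j\le k$ per sample. Put $\beta=111G^2/j^2$. Since $j\le G/\sigma$, we have $\beta_{j/2^i}\le4^i\beta$. Since $j\ge r/8$ and $nj\ge t/4$,
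$$\beta/n\le CG^2/(rt).\tag{11}$$

Let $x^*$ minimize $\Phi$, and let $p_i=\arg\min(F+\psi_i)$. Conditionally on the past, Lemma 3 gives
$$\mathbb E\min N_i\ge w_i\Phi(p_i)+\min N_{i-1}-w_i\beta/\nu_i.$$
The minorant property gives $\mathbb E\min N_n\le W_n\Phi(x^*)+\frac{\nu_0}2\|x^*\|^2$. For $\bar p=W_n^{-1}\sum_iw_ip_i$, summation and convexity give
$$\mathbb E\Phi(\bar p)\le\Phi(x^*)+\frac{\nu_0\|x^*\|^2}{2W_n}+\beta\eta.$$
The distance bound of Lemma 3 and Minkowski's inequality give $\mathbb E\|y_0-\bar p\|^2\le2\beta\eta^2$.

Put $Z_i=\min(F+\chi_i)$. Evaluating at $\bar p$ gives $\mathbb EZ_0\le\mathbb E\Phi(\bar p)+\beta\eta$. Evaluating $F+\chi_{i+1}$ at the minimizer of $F+\chi_i$, and using the distance bound again, gives
$$\mathbb EZ_{i+1}\le\mathbb EZ_i+\frac{8^{i+1}}{2\eta}\cdot\frac{2\cdot4^i\beta\eta^2}{64^i}=\mathbb EZ_i+8\beta\eta\,2^{-i}.$$
Finally, $F$ is $G$-Lipschitz and $\hat x$ minimizes $\chi_{J+1}$. So
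$$\Phi(\hat x)\le Z_{J+1}+\frac{G^2\eta}{2\cdot8^{J+1}}\le Z_{J+1}+\beta\eta.$$
Altogether,
$$\mathbb E\Phi(\hat x)-\Phi(x^*)\le\frac{\nu_0\|x^*\|^2}{2W_n}+19\beta\eta.$$

When $\mu=0$, take $w_i=1$ and $\nu_0=\sqrt{n\beta}/D$. The bound is then at most $20D\sqrt{\beta/n}$. When $\mu>0$, take $w_i=i$ and $\nu_0=0$. Then $\eta\le4/(\mu n)$, and the bound is at most $76\beta/(\mu n)$. Now apply (11). ∎

## Appendix F. Proof of Theorem 7

Notation is local to this appendix. Put
$$r=G/\sigma,\quad n=\lceil t/r\rceil,\quad s=\lceil64r/n\rceil,\quad m=ns,\quad N=ms,\quad a=N^{-1/2}.$$
Since $t^{2/3}\le r\le t$, we have $n\le2t/r\le2\sqrt r$. It follows that $s\ge n$, that $64r\le m\le66r$, and that $N\ge nm\ge64t$.

Let $\delta>0$ be small, $\kappa=\delta4^{-N}/10$ and $w=5\kappa$.

**The loss.** There are $n$ blocks, each with coordinates $(x_1,\dots,x_N,y)$. Within a block put
$$\tilde x_i=x_i+\delta4^{-i},\qquad p_1=\tilde x_1,\qquad p_i=2\tilde x_i-\tilde x_{i-1}\ \ (i\ge2),\qquad M=\max_ip_i.$$
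By induction, $\tilde x_i\le\max_{l\le i}p_l$. Let $\chi(z)=\max_{0\le b\le1}(bz-wb^2/2)$, and define
$$\phi_0=\chi\big(M+a(-\kappa-y)_+\big),\qquad \phi_1=ay+\chi\big(M+a(\kappa-y)_+\big).$$
The sample $\xi$ is a uniformly random block. Its loss is $\phi_1$ on block $\xi$ plus $\phi_0$ on every other block.

Choose subgradients by the chain rule, using the first maximizing $p_i$ and slope $0$ for $(\cdot)_+$ at $0$. The two arguments of $\chi$ differ by at most $2a\kappa$, and $\chi'$ is $1/w$-Lipschitz. So the $x$ part of $\phi_1'-\phi_0'$ has norm at most $2\sqrt5a\kappa/w\le a$. Its $y$ part lies in $[0,a]$. Hence the subgradient of the loss is always within $\sqrt2a$ of a vector that does not depend on $\xi$.

**The representation.** Write $\phi_0$ as the maximum of
$$\sum_i\lambda_ip_i+\tau a(-\kappa-y)-wb^2/2$$
over $\lambda\ge0$ and $0\le\tau\le b:=\sum_i\lambda_i\le1$. The dual vector $(\lambda,\tau)$ has squared norm at most $2$, and the operator has norm at most $3$.

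For $\phi_1$, split $\{1,\dots,N\}$ into consecutive groups $I_1,\dots,I_m$ of size $s$. Let $c_j$ be the mean of $\tilde x_i$ over $I_j$. Since $c_j\le M$, the function $\phi_1$ is the maximum of
$$\sum_i\lambda_ip_i+\sum_j\nu_jc_j+\tau ay+(1-\tau)a\kappa-wb^2/2$$
over $\lambda,\nu\ge0$, $b:=\sum_i\lambda_i+\sum_j\nu_j\le1$ and $1-b\le\tau\le1$.

As dual coordinates use $\lambda$, $\tau$ and $S_j/\sqrt s$ for $1\le j\le m+1$, where
$$S_j=1-\sum_{l<j}\Big(\nu_l+\sum_{i\in I_l}\lambda_i\Big).$$
Their squared norm is at most $2+(m+1)/s\le n+3$. Substitute $\nu_j=S_j-S_{j+1}-\sum_{I_j}\lambda_i$. The $\lambda$, $S$ and $\tau$ parts of the operator then have norms at most $4$, $2$ and $1$, so its norm is at most $5$.

Let $\mathcal U$ be the product of one dual set for $\phi_1$ and $n-1$ dual sets for $\phi_0$. Then $\mathcal U$ and $Q$ do not depend on $\xi$, and $G_\xi\le10\sqrt n$. Embed the blocks in $\mathbb R^d$ by a uniformly random isometry.

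**What one call reveals.** Suppose the directions of $x_1,\dots,x_q$ in a block have been disclosed, with $q\le N-2s$. Suppose the query has absolute value below $\kappa$ on all other coordinates of the block. Then $p_i<0$ for $i\ge q+2$.

We maintain the following invariant for all earlier maximizers on this block, and hence for all centers. They vanish on $\tau$, on $\lambda_i$ for $i>q$, and on $S_j$ for $js>q$.

*If the block carries $\phi_0$*, set $\tau$ and all $\lambda_i$ with $i\ge q+2$ to zero. This is feasible and does not lower the objective. It also does not increase the distance to the center. So the unique maximizer already has this form, and we raise $q$ by one.

*If the block carries $\phi_1$*, let $I_j$ be the first group lying entirely beyond $q$. Then
$$c_j\ge\delta4^{-js}-\kappa>w,\qquad c_l\le\delta4^{-js-1}+\kappa<c_j\quad(l>j).$$
Move to $\nu_j$ all weight in later groups, together with the unused weight $1-b$. Then set $\tau=0$. The objective does not fall, since $c_j$ exceeds $w$ and every later $c_l$ and $p_i$, and since $y<\kappa$. The only dual coordinates that change become zero, and the center vanishes on them. So the maximizer has this form, and we raise $q$ to $js\le q+2s$.

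*If $\gamma=0$*, then $M\ge\tilde x_{q+1}>w$, and $M$ is attained among the first $q+1$ pieces. The value and subgradient depend only on those pieces, and we raise $q$ by one.

In each case the restricted answer involves only disclosed directions, and the invariant is preserved. Once $q>N-2s$, call the block *finished* and disclose it entirely.

As in Appendix D, apply Lemma 9 to the run with restricted answers. The queries and output are bounded. So for large $d$, with probability at least $1/2$ all their undisclosed coordinates have absolute value below $\kappa$. On this event the restricted run is the true run.

**The gap.** A block whose own samples receive $t_B$ calls has $q\le t+2st_B$. It is unfinished if $t_B\le m/8$. So at most $8t/m\le n/8$ blocks are finished.

Put $\varepsilon_0=a/\sqrt{2n}$. Since $\chi\ge0$, the output satisfies
$$F(\hat x)\ge\frac an\sum_{\text{blocks}}y\ge-\frac{\varepsilon_0}2\|\hat x\|-\kappa.$$
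Now take the unit vector $x^\circ$ with $y=-1/\sqrt{2n}$ and all $x_i=-\varepsilon_0$ in every block. At $\alpha x^\circ$, with $\alpha\ge0$, every argument of $\chi$ is at most $\delta$. Hence
$$F(\alpha x^\circ)\le-\alpha\varepsilon_0+n\delta.$$

Multiply $A_\xi$ and $Q$ by $G/(10\sqrt n)$, which only rescales $\gamma$ in the calls. The noise becomes at most $\sqrt2G/(10m)\le\sigma$. The slope $\varepsilon_0$ becomes
$$\varepsilon=\frac{G}{10\sqrt2\,m\sqrt n}\ge\frac{G}{1320\sqrt{rt}}.$$
Up to terms that vanish with $\delta$, the error on the good event is at least $\varepsilon D/2$ when $\mu=0$, and at least $3\varepsilon^2/(8\mu)$ when $\mu>0$. Choose $\delta$ small, then $d$ large, and average over the embedding. ∎

## Appendix G. Proof of Proposition 8

By the minimax theorem, the Moreau envelope of the loss is
$$f_\eta(x,\xi)=\min_y\Big[f(y,\xi)+\frac{\|y-x\|^2}{2\eta}\Big]=\max_{u\in\mathcal U}\Big[\langle A_\xi x,u\rangle-Q(u)-\frac\eta2\|A_\xi^\top u\|^2\Big].$$
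For scalar $u$ this equals $\hat f(x,\xi,\eta\|A_\xi\|^2)$. It is $1/\eta$-smooth and lies within $\eta G_\xi^2/2$ of $f$.

Its gradient is $(x-p_\xi)/\eta$, where $p_\xi$ is the minimizing $y$. Let $\psi=\|\cdot-x\|^2/(2\eta)$ and $p=\arg\min(F+\psi)$. Strong convexity and (7) give $\mathbb E\|p_\xi-p\|^2\le\eta^2\sigma^2$. So $\nabla f_\eta(x,\xi)$ has variance at most $\sigma^2$.

Lan (2012) shows that, for a convex $L$-smooth function on a ball of radius $D$, $t$ unbiased gradients of variance at most $\sigma^2$ suffice for expected error $O(LD^2/t^2+\sigma D/\sqrt t)$. Apply this to $\mathbb Ef_\eta(\cdot,\xi)$ with $\eta=D/(Gt)$. ∎
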